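# DECOMPOSITION OF ϕ-DIVERGENCE UNCERTAINTY SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the center of a divergence ball is itself known only up to a second divergence ball, one obtains a two-step uncertainty set. We determine which divergence balls arise in this way, for a nonatomic reference measure and arbitrary convex generators finite on $(0,\infty)$. A ball other than the set of all densities decomposes if and only if its generator is one-sided, in a sense defined below, or is up to normalization an upper envelope of tangent lines to $-\sqrt{x}$. Outside the one-sided case we find all decompositions. In particular, among strictly convex divergences only the Hellinger divergence has nontrivial decomposable balls. If one of the two steps uses a strictly convex generator, then the two-step set is the set of all densities, or is a Hellinger ball, or cannot be described by finitely many divergence constraints.

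**Key words.** Distributionally robust optimization, ϕ-divergence, law invariance, Hellinger distance, ambiguous reference measure

**AMS subject classifications.** 90C15, 90C47, 94A17

## 1. Introduction.

Let $(\Omega,\mathcal F,P)$ be a nonatomic probability space and $\mathfrak D$ the set of probability densities with respect to $P$. Given random costs $Z_x$ and an uncertainty set $\mathfrak A\subset\mathfrak D$, a distributionally robust program has the form

$$\operatorname*{Min}_{x\in\mathcal X}\ \sup_{\zeta\in\mathfrak A}\int_\Omega Z_x\,\zeta\,dP. \tag{1.1}$$

A common choice of $\mathfrak A$ is the ϕ-divergence ball of radius $c>0$ (see [1], [2], [9], [12]). We absorb the radius into the function by writing $f=\phi-c$. Thus a *generator* is a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)<0$. With $f(0):=f(0+)$, its *ball* is

$$\mathfrak B_f:=\Big\{\zeta\in\mathfrak D:\int_\Omega f(\zeta)\,dP\le0\Big\}. \tag{1.2}$$

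The center of the ball may itself be uncertain. For instance, one divergence may account for an error in the model of the present population, and another for a later shift of that population. With $F(q,r)=rf(q/r)$, this leads to the *two-step set*

$$\mathfrak A_{f,g}:=\Big\{\zeta\in\mathfrak D:\int_\Omega F(\zeta,\eta)\,dP\le0\ \text{ for some }\eta\in\mathfrak B_g\Big\}. \tag{1.3}$$

Related layered models appear in Hansen and Sargent [8] and in Bennouna and Van Parys [3].

Shapiro [12, section 4.2.1] showed that some convex law invariant sets are not divergence balls. His test is that, for a ball, the worst case probability of an event must be a concave function of its reference probability. Every two-step set passes this test (section 4.3). So we ask when a two-step set is a ball, and which balls can be decomposed into two steps.

Two examples are classical. Total variation balls decompose along line segments. Hellinger balls decompose because Bhattacharyya's angle $\arccos\int\sqrt\zeta\,dP$ is the arc length between square roots of densities [4].

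The closest other work known to us is the following. Cherny and Filipović [5] describe the semigroups of concave distortions. These correspond to composing worst case probabilities of events, and every positive concave function on $(0,1)$ generates one. De Ponti [7] studies the pointwise minimum of a sum of two perspective functions, a construction from Liero, Mielke and Savaré [10]. Under symmetry and metric assumptions he identifies the generators reproduced by this operation, up to a matching factor, as the Matusita functions $|x^a-1|^{1/a}$. The same kind of minimum appears in our proof. In (1.3), however, the total mass of $\eta$ and the two radii are prescribed separately, and these constraints are the source of our results.

Theorem 3 characterizes the decomposable balls. It concerns a single identity $\mathfrak A_{f,g}=\mathfrak B_h$ between three unrelated generators, and assumes no smoothness, symmetry or triangle inequality. There are two infinite-dimensional classes, one containing the Hellinger balls and the other, which we call one-sided, containing the total variation balls. For one-sided generators we construct a decomposition but do not list all of them. For all other generators we list all decompositions. The proof shows that the constraints force a linear relation between the three generators, and that this relation places the slopes and intercepts of their tangent lines on hyperbolas.

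Section 2 states the classification and proves necessity. Section 3 constructs the factors. Section 4 treats particular divergences, finite intersections of balls, and chance constraints.

Throughout, generators are finite on $(0,\infty)$, which excludes hard upper bounds on the density such as that of the Average Value-at-Risk. The perspectives of $f,g,h$ are denoted $F,G,H$. They are extended to $\mathbb R^2_+$ by $F(0,r)=rf(0)$, $F(q,0)=qf'(\infty)$ and $F(0,0)=0$, where $f'(\infty):=\lim_{x\to\infty}f(x)/x$. So extended, they are lower semicontinuous, positively homogeneous and subadditive. The *reverse* of $f$ is $f^\diamond(x):=xf(1/x)$. We write $f\simeq\tilde f$ on an interval if $f(x)=\lambda\tilde f(x)+\mu(x-1)$ there for some $\lambda>0$, $\mu\in\mathbb R$. When the interval is $(0,\infty)$ we omit it and call the generators *equivalent*. The sets (1.2) and (1.3) are unchanged under equivalence.

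## 2. Decomposability.

A ball $\mathfrak B_h$ is *decomposable* if it equals $\mathfrak A_{f,g}$ for some generators $f,g$.

A density with two values $x'<1<x$ belongs to $\mathfrak B_h$ iff $h(x)/(x-1)\le h(x')/(x'-1)$. Hence, for an interval $I\subset(0,\infty)$ with $1$ in its interior, $\mathfrak B_h$ contains all densities with values in the closure of $I$ iff

$$h(x)\le\mu(x-1),\quad x\in I,\qquad\text{for some }\mu\in\mathbb R. \tag{2.1}$$

If (2.1) fails, the ball misses a density with two values in $I$. In particular, $\mathfrak B_h=\mathfrak D$ when $h$ is affine.

**Definition 1.** *A generator $h$ is* one-sided *if for some $k\in(0,\infty)$ one of the following holds:*

(a) *$h$ is affine on $(0,k]$ and $\mathfrak B_h$ contains every density $\zeta\ge k$;*

(b) *$h$ is affine on $[k,\infty)$ and $\mathfrak B_h$ contains every density $\zeta\le k$.*

For example, a generator affine on $(0,1]$ or on $[1,\infty)$ is one-sided. By (2.1), reversal interchanges (a) and (b) and preserves the condition $\mathfrak B_h\ne\mathfrak D$.

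For a nonempty set $T\subset(0,\infty)$ put

$$n_T(x):=\inf_{u\in T}\tfrac12\,(x/u+u). \tag{2.2}$$

This is the lower envelope of the tangents to $\sqrt x$ at the points $u^2$, $u\in T$. For $a,b>0$ put

$$T_1:=\Big\{\frac{u}{au+b}:u\in T\Big\},\quad T_2:=\{au+b:u\in T\},\quad m_0:=b^2+ab\inf T,\quad m_\infty:=a^2+\frac{ab}{\sup T}. \tag{2.3}$$

**Definition 2.** *A generator $h$ is of* Hellinger type *if $h\simeq t-n_T$ for some $T$ and $t\in\mathbb R$. Generators $(f,g,h)$ form a* Hellinger triple *if for some $T$ and $a,b>0$*

$$\begin{aligned}
f&\simeq1+a^2-b^2-2a\,n_{T_1}&&\text{on }(0,1/m_\infty),\\
g&\simeq1-a^2+b^2-2b\,n_{T_2}&&\text{on }(m_0,\infty),\\
h&\simeq1-a^2-b^2-2ab\,n_T&&\text{on }(0,\infty).
\end{aligned} \tag{2.4}$$

**Theorem 3.** *Let $h$ be a generator with $\mathfrak B_h\ne\mathfrak D$.*

(i) *The ball $\mathfrak B_h$ is decomposable iff $h$ is one-sided or of Hellinger type.*

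(ii) *If $h$ is not one-sided, then $\mathfrak A_{f,g}=\mathfrak B_h$ iff $(f,g,h)$ is a Hellinger triple.*

The lemmas of this section prove necessity. Sufficiency is proved in Propositions 10 and 11.

A *list* is a finite family of points $z_i=(q_i,p_i)\in\mathbb R^2_+$. It is *balanced* if $\sum q_i=\sum p_i$, and *positive* if all coordinates are positive. Since $P$ is nonatomic, a positive balanced list defines a density taking the values $q_i/p_i$ on disjoint events of probabilities $p_i/\sum_jp_j$. This density belongs to $\mathfrak B_h$ iff $\sum H(z_i)\le0$.

**Lemma 4.** *The density of a positive balanced list belongs to $\mathfrak A_{f,g}$, or equivalently to its $L_1$ closure, iff there are $r_i\ge0$ such that*

$$\sum r_i=\sum p_i,\qquad\sum F(q_i,r_i)\le0,\qquad\sum G(r_i,p_i)\le0. \tag{2.5}$$

*Proof.* A solution of (2.5) gives an admissible $\eta$ with values $r_i/p_i$. Conversely, normalize $\sum p_i=1$ and let $\zeta_n\in\mathfrak A_{f,g}$ converge to the density, with corresponding $\eta_n$. Integrate $\zeta_n$ and $\eta_n$ over the events of the partition. By Jensen's inequality the resulting vectors satisfy (2.5). Pass to a convergent subsequence and use lower semicontinuity. ∎

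**Lemma 5.** *If $\mathfrak A_{f,g}\subset\mathfrak B_h\ne\mathfrak D$, then $f$ and $g$ can be replaced by equivalent generators so that*

$$H(q,p)\le F(q,r)+G(r,p),\qquad q,r,p\ge0. \tag{2.6}$$

*Proof.* For $d\in\mathbb R^4$ let $V(d)$ be the supremum of $\sum H(q_i,p_i)$ over finite families of positive triples with

$$\sum(q_i-r_i)=d_1,\quad\sum(r_i-p_i)=d_2,\quad\sum F(q_i,r_i)\le d_3,\quad\sum G(r_i,p_i)\le d_4.$$

Scaling and concatenation show that $V$ is concave. The constraints are feasible for every $d$, since we can append a large multiple of $(1,1,1)$. Lemma 4 gives $V(0)\le0$. Hence $V$ is finite and has a supergradient $(\mu_1,\mu_2,\lambda_1,\lambda_2)$ at $0$, with $\lambda_1,\lambda_2\ge0$ by monotonicity. For positive triples this gives

$$H(q,p)\le\lambda_1F(q,r)+\mu_1(q-r)+\lambda_2G(r,p)+\mu_2(r-p).$$

If $\lambda_1=0$, taking $r=p$ gives $h(x)\le\mu_1(x-1)$, so that $\mathfrak B_h=\mathfrak D$. Taking $r=q$ excludes $\lambda_2=0$ in the same way. This proves (2.6) for positive triples. For the others, add $\varepsilon(1,1,1)$, use subadditivity on the right and lower semicontinuity on the left, and let $\varepsilon\downarrow0$. ∎

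For the rest of the section assume $\mathfrak B_h\ne\mathfrak D$ and (2.6). Call $r\ge0$ a *link* of $z=(q,p)$ if (2.6) holds with equality and both sides are finite. Put

$$w(z):=(q-p,\ H(q,p)),\qquad v(z,r):=(r-p,\ F(q,r)).$$

Summing (2.6) over a list gives the following implication:

$$\text{if }\sum w(z_i)=0\text{ and }(r_i)\text{ solves (2.5), then each }r_i\text{ is a link and }\sum v(z_i,r_i)=0. \tag{2.7}$$

A point $x>0$ is a *bend* if $h$ is not affine in any neighborhood of $x$.

**Lemma 6.** *Suppose that every point of $(0,\infty)^2$ has a link.*

(i) *The links of such points are positive.*

(ii) *If $q/p$ is a bend, then $(q,p)$ has only one link.*

(iii) *Let $r,r'$ be links of $z,z'\in\mathbb R^2_+$, and let $H$ be linear on the cone spanned by $z,z'$. Then $r+r'$ is a link of $z+z'$, and $v(z+z',r+r')=v(z,r)+v(z',r')$.*

*Proof.* (i) If $0$ is a link of a positive point, then $h(x)\le xF(1,0)+G(0,1)$ with equality at some $x>0$. This forces $h$ to be affine.

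(ii) Between two links, the convex functions $F(q,\cdot)$ and $G(\cdot,p)$ have a constant sum, so both are affine. Let $\bar r$ be the midpoint. By homogeneity, the right side of (2.6) is linear and independent of $r$ near $(q,\bar r,p)$. For nearby $(q',p')$, the point $\bar r$ is therefore a local, hence global, minimizer in $r$. The minimum equals $H(q',p')$, so $H$ is linear near $(q,p)$.

(iii) Add the subadditivity inequalities for $F$ and $G$. By (2.6) both must be equalities. ∎

**Lemma 7.** (i) *Let $I\subset(0,\infty)$ be an interval with $1$ in its interior. If (2.1) fails, then the vectors $w(x,1)$, $x\in I$, generate $\mathbb R^2$ as a convex cone.*

(ii) *Let $K$ be a union of rays such that $w(K)$ generates $\mathbb R^2$ as a convex cone. Let $\bar v:K\to\mathbb R^n$ be positively homogeneous, and suppose that $\sum w(z_i)=0$ implies $\sum\bar v(z_i)=0$ for lists in $K$. Then $\bar v=Lw$ for a linear map $L$.*

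*Proof.* (i) Otherwise $\lambda h(x)\le\mu(x-1)$ on $I$ for some $(\lambda,\mu)\ne0$. Taking $x=1$ gives $\lambda\ge0$, and $\lambda=0$ is impossible since $1$ is interior. So (2.1) holds.

(ii) Define $L(\sum w(z_i)):=\sum\bar v(z_i)$. Two lists with the same sum of $w$ can be completed to sum zero by the same third list, so $L$ is well defined. It is additive and positively homogeneous, hence linear. ∎

**Lemma 8.** *Suppose that $\mathfrak A_{f,g}=\mathfrak B_h$ and $h$ is not one-sided. Then $h$ has at least two bends, and there is a linear map $L:\mathbb R^2\to\mathbb R^2$ such that*

$$\text{every }z\in(0,\infty)^2\text{ has a link }m(z)\text{ with }v(z,m(z))=Lw(z). \tag{2.8}$$

*Proof.* System (2.5) is solvable for every list with $\sum w(z_i)=0$, even if some coordinates vanish. Indeed, apply Lemma 4 to the list $z_i+\varepsilon(1,1)$ and pass to the limit. By Lemma 7(i), every $z$ with $H(z)<\infty$ belongs to such a list. So it has a link, by (2.7).

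Let $k_0$ and $k_\infty$ be the infimum and supremum of the bends, and let $K$ be the set of positive $(q,p)$ for which $q/p$ is a bend. Obtain $K_0$ from $K$ by adding the ray through $(0,1)$ if $k_0>0$. Obtain $K_\infty$ from $K$ by adding the ray through $(1,0)$ if $k_\infty<\infty$. Each positive point with $q/p<k_\infty$ lies in $K_0$ or is the sum of two points of $K_0$ spanning a cone on which $H$ is linear. The same holds for $q/p>k_0$ with $K_\infty$.

Since $h$ is not one-sided and $\mathfrak B_h\ne\mathfrak D$, the ball misses a density $\zeta\ge k_0$ and a density $\zeta\le k_\infty$. Hence $k_0<1<k_\infty$, and there are at least two bends. By Lemma 7(i), each of $w(K_0)$ and $w(K_\infty)$ generates $\mathbb R^2$.

We first show that $v=Lw$ on $K$, where links are unique. If links are unique throughout $K_0$ or throughout $K_\infty$, this follows from (2.7) and Lemma 7(ii). Otherwise both $(0,1)$ and $(1,0)$ have positive links, so $f(0)$ and $g'(\infty)$ are finite. Write $v=(v_1,v_2)$. For every choice of link,

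$$v_2-f(0)v_1=f(0)p\ \text{ at }(0,p),\qquad v_2+g'(\infty)v_1=H(q,0)\ \text{ at }(q,0).$$

By Lemma 7(ii), the first combination is a linear function of $w$ on $K_0$, and the second is a linear function of $w$ on $K_\infty$. The two combinations are independent. Indeed, if $f(0)+g'(\infty)=0$, then subadditivity makes the right side of (2.6) nonincreasing in $r$, contrary to uniqueness of links on $K$. Thus $v=Lw$ on $K$ in this case too.

If $k_0>0$, there is a list in $K_0$ with $\sum w(z_i)=0$ that contains $(0,1)$. After merging the entries on this ray and rescaling, we may assume that all other entries lie in $K$. Then (2.7) gives a link of $(0,1)$ with $v=Lw$. The same argument applies to $(1,0)$ if $k_\infty<\infty$. Lemma 6(iii) now gives (2.8). ∎

It remains to solve (2.8).

**Lemma 9.** *Suppose that (2.8) holds.*

(i) *If $f$ or $g$ is strictly convex, then so is $h$.*

(ii) *If $h$ has at least two bends, then $(f,g,h)$ is a Hellinger triple.*

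*Proof.* Relation (2.8) says that, for some constants $\alpha,\beta,\gamma,\delta$,

$$m(q,p)=p+\alpha(q-p)-\beta H(q,p),\qquad F(q,m(q,p))=\gamma(q-p)+\delta H(q,p). \tag{2.9}$$

Let $X$ be the set of points where $h$ is differentiable. For $x\in X$ put $r:=m(x,1)>0$ and $(y_0,-y_2):=\nabla H(x,1)$. The convex function $F(q',r')+G(r',p')-y_0q'+y_2p'$ is nonnegative and vanishes at the interior point $(x,r,1)$. By the subdifferential sum rule [11, Theorem 23.8] there is $y_1$ with $(y_0,-y_1)\in\partial F(x,r)$ and $(y_1,-y_2)\in\partial G(r,1)$. That is,

$$f(\xi)\ge y_0\xi-y_1,\qquad g(\xi)\ge y_1\xi-y_2,\qquad\xi>0, \tag{2.10}$$

with equality at $\xi=x/r$ and $\xi=r$, respectively. Taking $\xi=1$ gives $y_0<y_1<y_2$.

The function $F(q,m(q,p))-y_0q+y_1m(q,p)$ is nonnegative and vanishes at $(x,1)$. By (2.9) it is differentiable there. Its partial derivatives vanish, so

$$y_1m_q=(1-\delta)y_0-\gamma,\qquad y_1m_p=\delta y_2+\gamma, \tag{2.11}$$

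where $m_q=\alpha-\beta y_0$ and $m_p=1-\alpha+\beta y_2$ are the partial derivatives of $m$. Put $s:=1-\delta+\beta y_1$. Adding the equations (2.11) gives $y_1=sy_0+(1-s)y_2$, so $0<s<1$. They also give

$$s\,m_q=A,\qquad(1-s)\,m_p=B, \tag{2.12}$$

where $A:=(1-\delta)\alpha-\beta\gamma$ and $B:=\delta(1-\alpha)-\beta\gamma$ do not depend on $x$.

We next determine the signs of $A$, $B$ and $\beta$. Take $x<x'$ in $X$, mark quantities at $x'$ by primes, and put $\Delta_i:=y_i'-y_i$. Then $\Delta_0\ge0$. Comparing the supporting lines (2.10) gives

$$\frac xr\,\Delta_0\le\Delta_1\le\frac{x'}{r'}\,\Delta_0,\qquad\Delta_2\ge r\Delta_1. \tag{2.13}$$

Subtracting the equations (2.11) at the two points gives

$$m_q\Delta_1=s'\Delta_0,\qquad m_p\Delta_1=(1-s')\Delta_2. \tag{2.14}$$

Since $h$ is not affine, we can choose the points with $\Delta_0>0$. Then $\Delta_1,\Delta_2>0$, and hence $A,B>0$. So $m_q,m_p>0$ throughout $X$. As $m$ is locally Lipschitz and homogeneous, both $m(x,1)$ and $x/m(x,1)$ are strictly increasing.

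Suppose that $h$ is affine on an interval. On the corresponding cone, $m$, $F(q,m)$ and $G(m,p)$ are linear in $(q,p)$, and the maps $(q,p)\mapsto(q,m)$ and $(q,p)\mapsto(m,p)$ are invertible. Then each of $f$ and $g$ is affine on an interval. This proves (i).

For (ii), choose $x^{(1)}<x^{(2)}<x^{(3)}<x^{(4)}$ in $X$ with a bend between the first two points and a bend between the last two. Whenever $\Delta_0>0$, (2.12) and (2.14) give $\Delta_1/\Delta_0=ss'/A$. Therefore (2.13) yields

$$\frac{s^{(1)}s^{(2)}}A\le\frac{x^{(2)}}{r^{(2)}}<\frac{x^{(3)}}{r^{(3)}}\le\frac{s^{(3)}s^{(4)}}A.$$

Since $y_1$ is nondecreasing in $x$, this forces $\beta>0$.

Thus $m$ is concave, and is the infimum of its tangent planes over $X$. Let $S$ be the set of values of $s$. Put $a:=\sqrt A$ and $b:=\sqrt B$, and define $T$ by the substitution $s=au/(au+b)$. By (2.12),

$$m(x,1)=\inf_{s\in S}\Big(\frac{Ax}s+\frac B{1-s}\Big)=a^2x+b^2+2ab\,n_T(x). \tag{2.15}$$

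Together with (2.9), this gives the last line of (2.4). Expressing $y_0,y_1,y_2$ through $s$, we can rewrite (2.10) as

$$\beta f(\xi)\ge\alpha\xi+1-\delta-\Big(\frac{A\xi}s+s\Big),\qquad\beta g(\xi)\ge\delta\xi+1-\alpha-\Big((1-s)\xi+\frac B{1-s}\Big).$$

The infima over $S$ of the two brackets are $2a\,n_{T_1}(\xi)$ and $2b\,n_{T_2}(\xi)$. By (2.15), the points of equality $x/m(x,1)$ and $m(x,1)$, $x\in X$, are dense in $(0,1/m_\infty)$ and $(m_0,\infty)$, respectively. Continuity and the identity $\alpha-\delta=A-B$ give the first two lines of (2.4). ∎

Lemmas 5, 8 and 9 prove the "only if" parts of Theorem 3.

**Remark 2.1.** The identity $\mathfrak A_{f,g}=\mathfrak B_h$ was used only for positive simple densities. By Lemma 4, necessity therefore holds as soon as $\mathfrak B_h$ is the $L_1$ closure of the convex set $\mathfrak A_{f,g}$, that is, as soon as their worst case functionals agree on $L_\infty$. Requiring $\eta>0$ in (1.3) does not change this closure, because $\zeta$ and $\eta$ can both be mixed with the constant density.

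## 3. Construction of the factors.

We treat the two classes of Theorem 3 in turn.

### 3.1. Generators of Hellinger type.

**Proposition 10.** *Let $\mathfrak B_h\ne\mathfrak D$. If $(f,g,h)$ is a Hellinger triple, then $\mathfrak A_{f,g}=\mathfrak B_h$. If $h$ is of Hellinger type, then such generators $f,g$ exist.*

*Proof.* Put $A=a^2$, $B=b^2$, $S=\{au/(au+b):u\in T\}$, and

$$\ell_s(q,p):=\frac{Aq}s+\frac{Bp}{1-s},\qquad m:=\inf_{s\in S}\ell_s.$$

As in (2.15), $\mathfrak B_h=\{\zeta\in\mathfrak D:\int m(\zeta,1)\,dP\ge1\}$. We have $m(1,0)=m_\infty$, $m(0,1)=m_0$ and $m(q,p)\ge m_\infty q+m_0p$. Since $\mathfrak B_h\ne\mathfrak D$, it follows that $m_0+m_\infty<1$.

After passing to equivalent generators, we have on the intervals in (2.4)

$$f(\xi)=\sup_{s\in S}\,(1-s)\Big(1-\frac{A\xi}s\Big)-B,\qquad g(\xi)=\sup_{s\in S}\,s\Big(\xi-\frac B{1-s}\Big)-A. \tag{3.1}$$

The lines with index $s$ attain these suprema at $\xi=s^2/A$ and $\xi=B/(1-s)^2$, which lie in the respective open intervals. By convexity they are global minorants of $f$ and $g$. Hence, for all $q,r,p\ge0$ and $s\in S$,

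$$F(q,r)\ge(1-s)\big(r-\ell_s(q,p)\big)+B(p-r),\qquad G(r,p)\ge s\big(r-\ell_s(q,p)\big)+A(q-p).$$

Add these inequalities, take the supremum over $s$, and integrate at $(q,r,p)=(\zeta,\eta,1)$. This gives $\mathfrak A_{f,g}\subset\mathfrak B_h$.

For the opposite inclusion, consider the closed convex cone of triples with

$$F(q,r)\le B(p-r),\qquad G(r,p)\le A(q-p). \tag{3.2}$$

If $q,p>0$ and $r=m(q,p)$, then $q/r<1/m_\infty$ and $r/p>m_0$, so (3.1) gives (3.2). By passing to the limit, the cone also contains $(1,m_\infty,0)$ and $(0,m_0,1)$. It therefore contains every triple with $m_\infty q+m_0p\le r\le m(q,p)$. For $\zeta\in\mathfrak B_h$, some convex combination $\eta$ of $m_\infty\zeta+m_0$ and $m(\zeta,1)$ has integral one. Integrating (3.2) shows that $\zeta\in\mathfrak A_{f,g}$.

Finally, let $h\simeq t-n_T$. Then $t>0$, because $\mathfrak B_h\ne\mathfrak D$. Choose $a,b>0$ with $a^2+b^2+2abt=1$, and define $f,g$ by (3.1) on all of $(0,\infty)$. These functions are finite and convex. Since $h(1)<0$, the number $\varepsilon:=1-1/m(1,1)$ is positive. From $1-\ell_s(1,1)\le-\varepsilon\ell_s(1,1)$ we get $f(1)\le-\varepsilon B$ and $g(1)\le-\varepsilon A$. So $f$ and $g$ are generators. ∎

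### 3.2. One-sided generators.

Here the affine piece of $h$ leaves room to adjust the mass of $\eta$, and the factors can be obtained by a quadrature.

**Proposition 11.** *If $h$ is one-sided and $\mathfrak B_h\ne\mathfrak D$, then $\mathfrak B_h$ is decomposable.*

*Proof.* In case (a) of Definition 1 we construct generators $f,g$ such that, for all $\zeta,\pi\in\mathfrak D$,

$$\int H(\zeta,\pi)\,dP\le0\iff\exists\,\eta\in\mathfrak D:\ \int F(\zeta,\eta)\,dP\le0,\ \int G(\eta,\pi)\,dP\le0. \tag{3.3}$$

Taking $\pi=1$ proves case (a). Applying (3.3) to $h^\diamond$ with $\zeta=1$ proves case (b), with factors $(g^\diamond,f^\diamond)$.

Take $k$ maximal. Up to equivalence, $h=h_0-c$, where $h_0$ vanishes on $(0,k]$, is positive on $(k,\infty)$, and satisfies $h_0(1)<c$. Put $\sigma:=h_0'(\infty)$. Since $h_0(x)\le\sigma x$ and $\mathfrak B_h\ne\mathfrak D$, we have $c<\sigma$. If $k<1$, then (2.1) on $[k,\infty)$ gives $\sigma(1-k)\le c$.

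*Step 1: the factors.* Derivatives below are right derivatives. For $x>k$ let $j(x):=x-h_0(x)/h_0'(x)$ be the zero of the tangent to $h_0$ at $x$. By convexity, $j$ is nondecreasing and $k\le j(x)<x$. With $\kappa>0$ to be chosen, put

$$m(x):=\kappa\exp\int_k^x\frac{d\xi}{\xi+j(\xi)}. \tag{3.4}$$

Then $m$ increases from $\kappa$ to infinity, and $m(x)/x$ strictly decreases from $\lambda:=\kappa/k$ to a limit $\nu\ge0$.

We claim that $\nu>0$ iff $\sigma<\infty$. Indeed,

$$\Big(\ln\frac xm\Big)'=\frac j{x(x+j)},\qquad\Big(\ln\frac{h_0}x\Big)'=\frac j{x(x-j)}.$$

The first expression is at most the second. If the first is integrable at infinity, then so is $j/x^2$. In that case $j(x)/x\le\int_x^\infty j(\xi)\xi^{-2}d\xi\to0$, and the second is integrable too.

Set $f_0=0$ on $(0,1/\lambda]$ and $g_0=0$ on $(0,\kappa]$, and put

$$f_0\big(x/m(x)\big):=h_0(x)/m(x),\qquad g_0(m(x)):=h_0(x),\qquad x>k.$$

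If $\nu>0$, extend $f_0$ continuously to $[1/\nu,\infty)$ with slope $2\sigma$. Differentiation gives

$$f_0'\big(x/m(x)\big)=2h_0'(x),\qquad g_0'(m(x))=y(x):=\frac{2xh_0'(x)-h_0(x)}{m(x)},\qquad dy=\frac{2x}m\,dh_0', \tag{3.5}$$

the last being an identity of Stieltjes measures. So $f_0$ and $g_0$ are finite, nonnegative and convex. We take $f:=f_0-c$ and $g:=g_0-c$.

For $x>k$ and $r>0$, the tangent lines in (3.5) give

$$F_0(x,r)\ge h_0(x)-y(x)(r-m(x)),\qquad g_0(r)\ge h_0(x)+y(x)(r-m(x)).$$

Hence $F_0(q,r)+G_0(r,p)\ge2H_0(q,p)$. This is trivial for $q\le kp$, and it extends to the boundary as in Lemma 5. It proves the implication from right to left in (3.3).

*Step 2: the intermediate density.* Define $m^\pm(q,p):=p\,m(q/p)$ if $q>kp>0$, and $m^\pm(q,0):=\nu q$. If $q\le kp$, put $m^+:=\kappa p$ and $m^-:=\lambda q$. Wherever $H_0(q,p)$ is finite,

$$F_0(q,m^\pm)=G_0(m^\pm,p)=H_0(q,p). \tag{3.6}$$

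Let $c':=\int H_0(\zeta,\pi)\,dP\le c$. It suffices to find integrable $\eta^\pm\ge0$ with

$$\int F_0(\zeta,\eta^\pm)\,dP\le c,\qquad\int G_0(\eta^\pm,\pi)\,dP\le c,\qquad\int\eta^-dP\le1\le\int\eta^+dP, \tag{3.7}$$

since a convex combination of them is then the required density.

If $k\ge1$, take $\kappa=1$. Then $m^+\ge p$ and $m^-\le q$, so $\eta^\pm:=m^\pm(\zeta,\pi)$ satisfy (3.7). Also $f(1)=g(1)=-c<0$.

If $k<1$, rescale $h$ so that $\sigma=1$. Then $1-k\le c<1$. The numbers

$$M_-:=(1-c)\lambda+c\nu,\qquad M_+:=\kappa+c\nu$$

are proportional to $\kappa$. They satisfy $M_-\le M_+$, with equality only for $c=1-k$. Choose $\kappa$ so that $M_-+M_+=2$. Since $g_0'(\infty)=1/\nu$, $F_0(q,\nu q)=q$ and $F_0(q,\lambda q)=0$, convexity gives

$$G_0(r,p)\le\frac{r-\kappa p}\nu\quad(r\ge\kappa p),\qquad F_0(q,r)\le\frac{\lambda q-r}{\lambda-\nu}\quad(\nu q\le r\le\lambda q). \tag{3.8}$$

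By (3.6), therefore, $m^+\ge\kappa p+\nu H_0$ and $m^-\le\lambda q-(\lambda-\nu)H_0$. Choose $\tau\in[0,1)$ with $(1-\tau)c'+\tau=c$, and put

$$\eta^+:=m^+(\zeta,\pi)+\nu(c-c'),\qquad\eta^-:=(1-\tau)\,m^-(\zeta,\pi)+\tau\nu\zeta.$$

Then $\int\eta^+dP\ge M_+\ge1$ and $\int\eta^-dP\le M_-\le1$. The first two conditions in (3.7) hold for $\eta^+$, because $F_0$ is nonincreasing in $r$ and $G_0$ has slope at most $1/\nu$ in $r$. They hold for $\eta^-$ by convexity of $F_0$ and because $\eta^-\le m^-(\zeta,\pi)$.

It remains to check that $f(1),g(1)<0$. Since $\nu<M_-\le1\le M_+$, (3.8) gives

$$g_0(1)\le\frac{[1-\kappa]_+}\nu\le c,\qquad f_0(1)\le\frac{[\lambda-1]_+}{\lambda-\nu}\le c.$$

If $c>1-k$, the second inequality in each chain is strict. If $c=1-k$, then $\kappa<1<\lambda$, and $h_0(1)<c$ shows that $h_0$ is not affine on $[k,\infty)$. By (3.5), $g_0$ is then not affine on $[\kappa,\infty)$ and $f_0$ is not affine on $[1/\lambda,1/\nu]$. So the first inequality in each chain is strict. ∎

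This completes the proof of Theorem 3.

**Example 3.1.** For $h_0(x)=[x-1]_+$, formula (3.4) gives $m(x)=(x+1)/2$. This is the usual bisection of a total variation ball. For $h_0(x)=[x-1]_+^2$ it gives

$$m(x)=\Big(\frac{3x+1}4\Big)^{2/3},\qquad g_0(r)=\tfrac{16}9\,\big[r^{3/2}-1\big]_+^2.$$

So every ball of the upper $\chi^2$-divergence is decomposable. By Corollary 12 below, no ball of the ordinary $\chi^2$-divergence is.

## 4. Implications of the classification.

### 4.1. Strictly convex and piecewise linear generators.

Consider the following condition on a pair of generators.

**Condition (H).** There are $\theta_1,\theta_2>0$ with $\theta:=\theta_1+\theta_2<\pi/2$ such that

$$f\simeq\cos\theta_1-\sqrt x\ \text{ on }\Big(0,\frac{\sin^2\theta}{\sin^2\theta_2}\Big),\qquad g\simeq\cos\theta_2-\sqrt x\ \text{ on }\Big(\frac{\sin^2\theta_1}{\sin^2\theta},\infty\Big).$$

Under (H), Proposition 10 applies with $T=(0,\infty)$, $a=\sin\theta_2/\sin\theta$ and $b=\sin\theta_1/\sin\theta$. It shows that $\mathfrak A_{f,g}$ is the Hellinger ball $\{\zeta\in\mathfrak D:\int\sqrt\zeta\,dP\ge\cos\theta\}$.

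**Corollary 12.** *Let $h$ be strictly convex and $\mathfrak B_h\ne\mathfrak D$. Then $\mathfrak B_h$ is decomposable iff $h\simeq\cos\theta-\sqrt x$ for some $\theta\in(0,\pi/2)$. In that case its decompositions are exactly the pairs satisfying* (H) *with this $\theta$.*

*Proof.* A strictly convex generator is not one-sided, so any decomposition is a Hellinger triple. If $\sqrt x$ lies outside the closure of $T$, then near $x$ the function $n_T$ is a minimum of at most two affine functions. Hence $T$ is dense, and all three envelopes in (2.4) equal the square root on the stated intervals.

The conditions $h(1)<0$ and $\mathfrak B_h\ne\mathfrak D$ give $1-a^2-b^2=2ab\cos\theta$ with $\theta\in(0,\pi/2)$. Thus $a,b,1$ are the sides of a triangle. Let $\theta_1,\theta_2$ be its angles opposite $b$ and $a$. The laws of cosines and sines turn (2.4) into (H). The converse was noted above. ∎

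In particular, the Kullback–Leibler, Burg and $\chi^2$ balls are indecomposable at every radius. The statement about the factors of a Hellinger ball resembles Cramér's theorem [6] on the factors of a normal law.

**Example 4.1.** Let $h(x)=\max_{i\le n}(y_ix-d_i)$, where $n\ge3$, $y_1<\dots<y_n$ and no piece is redundant. The points $(y_i,d_i)$ are then the vertices of an increasing convex polygonal line. By (2.2), $h$ is of Hellinger type iff they lie on a curve

$$(\mu-y)(d-\mu')=C,\qquad y<\mu,\quad C>0.$$

This holds iff some Möbius transformation sends every $y_i$ to $d_i$. Indeed, such a transformation is not affine, and it is increasing on each branch because it preserves the order of three points. Its pole cannot separate the $y_i$, and convexity selects the left branch.

Suppose now that $\mathfrak B_h\ne\mathfrak D$. With three pieces the ball is always decomposable. With four pieces, if $h$ is not one-sided, it is decomposable iff the slopes and the intercepts have the same cross-ratio.

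### 4.2. Finite intersections of balls.

One might try to describe a two-step set by several divergence constraints. If either factor is strictly convex, this gives nothing new.

**Theorem 13.** *Let $f,g$ be generators, at least one of them strictly convex, with $\mathfrak A_{f,g}\ne\mathfrak D$. The following are equivalent:* (i) *$\mathfrak A_{f,g}$ is an intersection of finitely many balls of the form (1.2);* (ii) *$\mathfrak A_{f,g}$ is a Hellinger ball;* (iii) *condition* (H) *holds.*

*Proof.* Only the implication from (i) to (iii) remains. Let $\mathfrak A_{f,g}=\bigcap_j\mathfrak B_{h_j}$. Discard constraints one at a time, as long as the family of positive balanced lists satisfying the remaining ones is unchanged. By (2.1), some constraint remains, say $h:=h_1$. Since it is not redundant, there is a positive balanced list with $\sum_iH(z_i)>0$ that satisfies all the other remaining constraints. Appending a suitable multiple of $(1,1)$, we obtain a list $z^\circ$ with

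$$\sum_iw(z_i^\circ)=0,\qquad\sum_iH_j(z_i^\circ)<0\quad(j\ne1).$$

Normalize $f,g$ by Lemma 5. For $q,p>0$ the right side of (2.6) is strictly convex in $r>0$, so a positive point has at most one link.

Let $z$ be any positive list with $\sum w(z_i)=0$. For small $\varepsilon>0$, both $z^\circ$ and its concatenation with $\varepsilon z$ define densities in $\mathfrak A_{f,g}$. Apply Lemma 4 and (2.7) to these two lists and subtract. Since links are unique, the entries of $z$ have links $r_i$ with $\sum v(z_i,r_i)=0$.

By Lemma 7(i) every positive point occurs in such a list, and Lemma 7(ii) gives (2.8). By Lemma 9, $h$ is strictly convex and $(f,g,h)$ is a Hellinger triple. The argument of Corollary 12 now yields (H). ∎

As in Remark 2.1, the same proof applies if the $L_1$ closure of $\mathfrak A_{f,g}$ is a finite intersection of balls and differs from $\mathfrak D$.

### 4.3. Law invariance and chance constraints.

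Every two-step set is law invariant. Indeed, by the conditional Jensen inequality we may replace $\eta$ in (1.3) by $\mathbb E_P[\eta\mid\zeta]$. This is a function of $\zeta$, and the same function serves for every density with the law of $\zeta$.

By Jensen's inequality again, the worst case probability $\mathfrak p(t)$ of an event of reference probability $t\in(0,1)$ is the largest $q\in[0,1]$ for which some $r\in[0,1]$ satisfies

$$F(q,r)+F(1-q,1-r)\le0,\qquad G(r,t)+G(1-r,1-t)\le0. \tag{4.1}$$

These constraints are convex in $(q,r,t)$, so $\mathfrak p$ is concave. Thus two-step sets satisfy the necessary condition of [12].

**Example 4.2.** Let both steps use the Kullback–Leibler divergence, with arbitrary positive radii. Since $f'(\infty)=g'(\infty)=\infty$, (4.1) and lower semicontinuity give $\mathfrak p(t)\to0$ as $t\downarrow0$. So the closure of $\mathfrak A_{f,g}$ is not $\mathfrak D$. Condition (H) fails. Hence $\mathfrak A_{f,g}$ is a convex law invariant set with concave $\mathfrak p$, and its worst case functional on $L_\infty$ differs from that of every finite intersection of balls (1.2).

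## REFERENCES

[1] A. Ahmadi-Javid, *Entropic value-at-risk: A new coherent risk measure*, J. Optim. Theory Appl., 155 (2012), pp. 1105–1123.

[2] A. Ben-Tal, D. den Hertog, A. De Waegenaere, B. Melenberg, and G. Rennen, *Robust solutions of optimization problems affected by uncertain probabilities*, Management Sci., 59 (2013), pp. 341–357.

[3] A. Bennouna and B. Van Parys, *Holistic robust data-driven decisions*, arXiv:2207.09560.

[4] A. Bhattacharyya, *On a measure of divergence between two multinomial populations*, Sankhyā, 7 (1946), pp. 401–406.

[5] A. Cherny and D. Filipović, *Concave distortion semigroups*, arXiv:1104.0508.

[6] H. Cramér, *Über eine Eigenschaft der normalen Verteilungsfunktion*, Math. Z., 41 (1936), pp. 405–414.

[7] N. De Ponti, *Metric properties of homogeneous and spatially inhomogeneous F-divergences*, arXiv:1902.06305.

[8] L. P. Hansen and T. J. Sargent, *Structured ambiguity and model misspecification*, J. Econom. Theory, 199 (2022), 105165.

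[9] D. Kuhn, S. Shafiee, and W. Wiesemann, *Distributionally robust optimization*, arXiv:2411.02549.

[10] M. Liero, A. Mielke, and G. Savaré, *Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures*, Invent. Math., 211 (2018), pp. 969–1117.

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[12] A. Shapiro, *Distributionally robust stochastic programming*, SIAM J. Optim., 27 (2017), pp. 2258–2275.
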